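# A Short Proof of the Strong Law for Entropic Graphs on Riemann Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

How long is the minimal spanning tree (MST), or the $k$-nearest neighbor ($k$-NN) graph, of $n$ random points on a compact Riemann manifold? Costa and Hero proved that the dimension of the manifold fixes the growth rate, and that the Rényi entropy of the sampling density fixes the leading coefficient. Their proof rests on the Euclidean version of the result and on the theory of boundary functionals. We give a direct proof, for both graphs at once, by counting the edges that exceed a given length. Beyond elementary measure theory, it uses only Lebesgue's differentiation theorem and the bounded differences inequality. The Euclidean theorem follows as a special case, the limiting constant is explicit, and the density need not be bounded.

## Index Terms

Entropic graphs, Riemann manifold, minimal spanning tree, nearest neighbor graph, Rényi entropy, strong law of large numbers.

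## I. Introduction

Images, signals and learned feature vectors have many coordinates but often few degrees of freedom, and they are commonly modeled as random samples from a manifold. The dimension of the manifold and the entropy of the samples can then be estimated from the length of a graph built on the data. The basis for this method is a strong law of Costa and Hero [1, Theorem 2], which remains in use today [2]. This paper gives a short, self-contained proof of that law.

The classical route to such results is subadditivity [3]–[5]. In [1], the manifold is cut into nearly flat pieces and the Euclidean limit theorem is applied to each piece, which gives an upper bound. The lower bound requires a second, superadditive boundary functional, its own limit theorem, and an extension of that theorem to Jordan measurable sets. Another route couples the sample locally with a Poisson process [6]. It was carried to submanifolds in [7], where the strong law for nearest neighbor lengths uses the ambient distance and a density bounded away from zero on a regular support. Related laws appear in random topology. Total persistence is treated in [8], for densities on a cube that are bounded above and below. Betti numbers on submanifolds are treated in [9], through partitions into charts, Poissonization and the limit theorem for homogeneous Poisson processes.

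The proof given here writes the length as an integral, over $r$, of the number of edges longer than $r$. A packing bound dominates the integrand, so it suffices to work at one scale. At that scale the mean of the count is given by an exact binomial formula, in which we pass to the limit. No earlier limit theorem for graphs is invoked, and there is no subadditivity, boundary functional, Poisson coupling or approximation of the density.

The individual ideas have precedents. Avram and Bertsimas [10], the closest source, integrated component counts and expanded them by component size to compute the MST constant for uniform points on a torus. The limit of the component count in $\mathbb{R}^m$ is in Penrose's book [11, Theorem 13.25]. Lebesgue points and martingale concentration are standard tools in this subject [6], [11]. Counting long MST edges by packing goes back at least to Steele [3], and Schweinhart [12, Lemmas 18 and 19] used it in metric spaces to find the order of growth. A limit at fixed scale is combined with tail control in [8]. Our contribution is to assemble these ideas into one argument that runs directly on the manifold and proves the whole theorem.

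Section II defines the graphs and their clusters. Section III states the theorem and its Euclidean consequences, and Section IV evaluates the constant needed for entropy estimation. The proof is in the Appendix.

## II. Entropic Graphs and their Clusters

Let $\mathcal{Y}_n=(y_1,\dots,y_n)$ be points of a metric space with distance $d$ and closed balls $B(y,r)$. For $\gamma>0$ and $n>k$, the two length functionals are

$$L_\gamma^{\mathrm{MST}}(\mathcal{Y}_n)=\min_T\sum_{\{i,j\}\in T}d(y_i,y_j)^\gamma,\qquad L_\gamma^{k\text{-NN}}(\mathcal{Y}_n)=\sum_{i=1}^n\sum_{j\in\mathcal{N}_{k,i}}d(y_i,y_j)^\gamma. \tag{1}$$

Here $T$ ranges over spanning trees, and $\mathcal{N}_{k,i}$ indexes the $k$ other points nearest to $y_i$. Ties are broken arbitrarily. As in [1], each pair $(i,j)$ in the second sum counts as one edge. We write $L_\gamma$ for either functional and set $k=1$ in the MST case, so that there are always at most $kn$ edges. Let $N_r$ be the number of edges longer than $r$.

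Let $G_r$ be the graph that joins $i\ne j$ whenever $d(y_i,y_j)\le r$. The table below defines the *cluster* $S_i$ of a vertex, a *weight* $w$, and a region $U_r$.

| | Cluster $S_i$ | Weight $w(s)$ | $U_r(y_0,\dots,y_j)$ |
|---|---|---|---|
| MST | the component of $i$ in $G_r$ | $1/s$ | $\bigcup_{i=0}^j B(y_i,r)$ |
| $k$-NN | $i$ and its neighbors in $G_r$ | $\max(k+1-s,0)$ | $B(y_0,r)$ |

Put

$$Z_r=\sum_{i=1}^n w(|S_i|). \tag{2}$$

Let $\chi_r(y_0,\dots,y_j)$ equal $1$ if the cluster of $y_0$, computed among these $j+1$ points alone, contains all of them, and $0$ otherwise. Two properties are immediate for both graphs.

1) The weight $w(s)$ is nonincreasing, is at most $k$, and tends to $0$ as $s\to\infty$.
2) In a larger configuration, the cluster of $y_0$ consists exactly of $y_0,\dots,y_j$ if and only if $\chi_r(y_0,\dots,y_j)=1$ and no other point lies in $U_r(y_0,\dots,y_j)$.

## III. Growth of Entropic Graphs on Riemann Manifolds

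The limiting constant is built from Euclidean clusters at radius $1$. For $\boldsymbol{x}=(x_1,\dots,x_j)\in(\mathbb{R}^m)^j$, write $\chi(\boldsymbol{x})=\chi_1(0,x_1,\dots,x_j)$ and $U(\boldsymbol{x})=U_1(0,x_1,\dots,x_j)$, and let $V(\boldsymbol{x})$ be the volume of $U(\boldsymbol{x})$. Define

$$p_j(\lambda)=\frac{\lambda^j}{j!}\int_{(\mathbb{R}^m)^j}\chi(\boldsymbol{x})\,e^{-\lambda V(\boldsymbol{x})}\,\mathrm{d}\boldsymbol{x},\qquad h(\lambda)=\sum_{j\ge0}w(j+1)\,p_j(\lambda). \tag{3}$$

For $j=0$ this means $p_0(\lambda)=e^{-\lambda v_m}$, where $v_m$ is the volume of the unit ball.

**Theorem 1:** Let $(\mathcal{M},g)$ be a compact connected smooth Riemann manifold of dimension $m\ge1$, with or without boundary. Let $Y_1,Y_2,\dots$ be i.i.d. with density $f$ relative to the volume measure $\mu_g$, and put $\mathcal{Y}_n=(Y_1,\dots,Y_n)$. Let $0<\gamma<m$ and $\alpha=(m-\gamma)/m$. For either functional in (1), computed with the geodesic distance $d_g$,

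$$\lim_{n\to\infty}\frac{L_\gamma(\mathcal{Y}_n)}{n^\alpha}=\beta\int_{\mathcal{M}}f^\alpha\,\mathrm{d}\mu_g\qquad\text{a.s.}, \tag{4}$$

and $E[L_\gamma(\mathcal{Y}_n)]/n^\alpha$ has the same limit. The constant

$$\beta=\frac{\gamma}{m}\int_0^\infty\lambda^{-\alpha}h(\lambda)\,\mathrm{d}\lambda \tag{5}$$

is finite and positive, and depends on neither $f$ nor $\mathcal{M}$.

Theorem 2 of [1] is the case where $m\ge2$, $\gamma\ge1$ and $f$ is bounded. Connectedness is implicit there, since it makes $d_g$ finite.

The form of the limit has a simple explanation. At radius $r=(t/n)^{1/m}$, a sample point at $y$ sees about $tf(y)$ other points per volume $r^m$, and its expected weight tends to $h(tf(y))$. Integration over $t$ turns this into $\beta f(y)^{\alpha-1}$, and averaging over $y$ gives (4). The Appendix proves each step.

### A. Euclidean Spaces and their Submanifolds

**Corollary 2:** The conclusions of Theorem 1 hold, with the same $\beta$ and with Euclidean edge lengths,

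(a) for any compactly supported Lebesgue density on $\mathbb{R}^m$;

(b) for any density on a compact smooth $m$-dimensional submanifold of $\mathbb{R}^d$, relative to the induced volume.

*Proof:* For (a), take $\mathcal{M}$ to be a closed ball containing the support.

For (b), note that the Appendix uses only that the distance is a continuous metric on $\mathcal{M}$ satisfying Lemma 1(a). An adapted chart, viewed as a map into $\mathbb{R}^d$, is $C^1$, and its differential at $0$ is an isometry. This gives the first assertion of Lemma 1(a) for the ambient distance. The second follows from the first, because that distance induces the topology of $\mathcal{M}$. ■

By (a), $\beta$ is the constant of the classical Euclidean theorem, denoted $\beta_{m,L_\gamma}$ in [1]. Part (b) contains the $k$-NN case of [1, Corollary 5]. The same reasoning covers disconnected manifolds, once $d_g$ is capped at any finite positive value.

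## IV. The Constant in Entropy Estimation

By Theorem 1, the statistic $(m/\gamma)\log\big(L_\gamma(\mathcal{Y}_n)/(\beta n^\alpha)\big)$ considered in [1] converges a.s. to the Rényi entropy $(1-\alpha)^{-1}\log\int f^\alpha\,\mathrm{d}\mu_g$, for every density $f$. Using it requires the value of $\beta$. Put $a=\gamma/m$ and integrate (5) term by term:

$$\beta=a\sum_{j\ge0}w(j+1)\,\frac{\Gamma(j+a)}{j!}\int_{(\mathbb{R}^m)^j}\chi(\boldsymbol{x})\,V(\boldsymbol{x})^{-j-a}\,\mathrm{d}\boldsymbol{x}. \tag{6}$$

For the MST, this is the power-weighted form of the series in [10]. For the $k$-NN graph, $V=v_m$ and $\int\chi\,\mathrm{d}\boldsymbol{x}=v_m^j$, so

$$\beta=a\,v_m^{-a}\sum_{j=0}^{k-1}(k-j)\,\frac{\Gamma(j+a)}{j!}. \tag{7}$$

Explicit Euclidean $k$-NN constants were obtained earlier by Wade [13].

## V. Conclusions

The strong law for the MST and the $k$-NN graph on a compact manifold follows from a covering bound, a binomial limit and a concentration inequality. The argument applies because, for these two graphs, the number of long edges can be read from the cluster sizes in $G_r$. It does not address functionals without such a formula, such as the traveling salesman tour.

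## Appendix

### A. Proof of Theorem 1

We use two textbook results.

*Lebesgue's differentiation theorem* [14, Theorem 7.7]. If $F$ is locally integrable on an open subset of $\mathbb{R}^m$, then almost every $z$ in that set is a Lebesgue point. That is, for every $R>0$,

$$\int_{|x|\le R}|F(z+rx)-F(z)|\,\mathrm{d}x\to0\qquad\text{as } r\to0.$$

*The bounded differences inequality* [15]. If $Z$ is a measurable function of $n$ independent variables, and changing any one of them changes $Z$ by at most $c$, then for $u>0$,

$$P(|Z-EZ|\ge u)\le2e^{-2u^2/(nc^2)}.$$

#### 1) Deterministic Estimates

Call a chart $\psi$, mapping coordinates into $\mathcal{M}$, *adapted at* $y$ if $\psi(0)=y$ and the matrix of $g$ at $0$ is the identity. An affine change of coordinates makes any chart around $y$ adapted. Let $W_\rho$ be the set of points in its domain with $|x|\le\rho$. For small $\rho$ this is a ball, or a half-ball if $y$ is a boundary point. The first lemma is standard, and we include its proof for completeness.

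**Lemma 1:**

(a) If $\psi$ is adapted at $y$, then $d_g(\psi(x),\psi(x'))/|x-x'|\to1$ as $x,x'\to0$ with $x\ne x'$. Moreover, $B(y,r)\subset\psi(W_{2r})$ for all small $r$.

(b) There is a constant $C\ge1$ such that, for $0<r\le\rho$, every subset of $\mathcal{M}$ of diameter at most $\rho$ is a union of at most $C(\rho/r)^m$ sets of diameter at most $r$.

*Proof:* (a) Let $0<\varepsilon<1/2$. By continuity of $g$, there is a $\delta>0$ such that $\psi$ multiplies the lengths of curves in $W_{2\delta}$ by factors in $[1-\varepsilon,1+\varepsilon]$. For $x,x'\in W_\delta$, the straight segment gives $d_g(\psi(x),\psi(x'))\le(1+\varepsilon)|x-x'|$. Any curve joining the two points either stays in $\psi(W_{2\delta})$ or crosses the shell $\delta\le|x|\le2\delta$ twice. In both cases its length is at least $(1-\varepsilon)|x-x'|$. Likewise, for $r\le\delta$, a curve from $y$ that leaves $\psi(W_{2r})$ has length at least $2(1-\varepsilon)r>r$.

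(b) By (a) and compactness, $\mathcal{M}$ is covered by finitely many patches whose coordinates distort distances by a factor of at most $2$. The part of the given set in one patch has coordinates in a cube of side $2\rho$. Cut that cube into $\lceil4\sqrt m\,\rho/r\rceil^m$ cubes of diameter at most $r/2$. ■

**Lemma 2:** There is a constant $K$, depending only on $(\mathcal{M},g)$ and $k$, such that for every configuration in $\mathcal{M}$ and every $r>0$:

(a) $N_r=Z_r-1$ for the MST, and $N_r=Z_r$ for the $k$-NN graph;

(b) $N_r\le Kr^{-m}$;

(c) adding one point changes $Z_r$ by at most $K$.

*Proof:* (a) If $i$ and $j$ are adjacent in $G_r$, the MST path between them has no edge longer than $r$. Otherwise, exchanging that edge for $\{i,j\}$ would give a cheaper tree. Deleting the $N_r$ long edges therefore splits the tree into exactly the components of $G_r$. There are $N_r+1$ of these, and each contributes $1$ to (2).

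In the $k$-NN case, $y_i$ has $|S_i|-1$ other points within distance $r$. So exactly $w(|S_i|)$ of its $k$ nearest neighbors are farther away than $r$.

(b) The points in a set of diameter at most $r$ are pairwise adjacent in $G_r$. Such a set meets at most one component and contains at most $k$ vertices of degree less than $k$. By Lemma 1(b), for $\rho\ge r$:

> (∗) A set of diameter at most $\rho$ meets at most $C(\rho/r)^m$ components of $G_r$ and contains at most $kC(\rho/r)^m$ vertices of degree less than $k$.

Let $D$ be the diameter of $\mathcal{M}$. If $r\le D$, applying (∗) to $\mathcal{M}$ gives $N_r\le Z_r\le k^2C(D/r)^m$. If $r>D$, then $N_r=0$.

(c) Let $y$ be the new point, and apply (∗) to $B(y,r)$ with $\rho=2r$. In the MST case, at most $2^mC$ components are replaced by a single one. In the $k$-NN case, (2) gains one term of size at most $k$, and at most $2^mkC$ old terms decrease by $1$.

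Thus $K=k^2C\max(D,2)^m$ serves in both (b) and (c). ■

#### 2) The Mean at One Scale

**Lemma 3:** Fix $t>0$ and let $r=(t/n)^{1/m}$. For the random sample $\mathcal{Y}_n$,

$$\lim_{n\to\infty}\frac{E[Z_r]}{n}=H(t):=\int_{\mathcal{M}}h(tf(y))\,f(y)\,\mu_g(\mathrm{d}y).$$

*Proof:* Let $\nu=f\mu_g$, and let $P_{n,j}(y)$ be the probability that $|S_1|=j+1$ given $Y_1=y$. By symmetry,

$$\frac{E[Z_r]}{n}=\int_{\mathcal{M}}\sum_{j\ge0}w(j+1)\,P_{n,j}(y)\,\nu(\mathrm{d}y). \tag{8}$$

Choosing the $j$ other members of the cluster and using property 2) of Section II gives, for $j<n$,

$$P_{n,j}(y)=\binom{n-1}{j}\int_{\mathcal{M}^j}\chi_r\,\big(1-\nu(U_r)\big)^{n-1-j}\,\nu(\mathrm{d}y_1)\cdots\nu(\mathrm{d}y_j), \tag{9}$$

where $\chi_r$ and $U_r$ are evaluated at $(y,y_1,\dots,y_j)$.

In a chart $\psi$, the measure $\nu$ has density $F=(f\circ\psi)\sqrt{\det g}$. Apply the differentiation theorem in a finite atlas, and note that affine changes of coordinates preserve Lebesgue points. It follows that almost every $y$ is an interior point with an adapted chart in which $0$ is a Lebesgue point of $F$. In that chart $F(0)=f(y)$. Fix such a $y$ and put $\lambda=tf(y)$. In the rescaled coordinates $x\mapsto\psi(rx)$, the measure $n\nu$ has density $nr^mF(rx)=tF(rx)$, and

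$$tF(r\,\cdot)\to\lambda\quad\text{in }L^1\text{ on every ball.} \tag{10}$$

Fix $j$ and substitute $y_i=\psi(rx_i)$ in (9). When $\chi_r=1$, the points $y_i$ and the set $U_r$ lie in $B(y,(j+1)r)$. By Lemma 1(a), for large $n$ their rescaled coordinates then lie in the fixed ball $A=\{|x|\le2j+2\}$. We may therefore integrate over $A^j$, outside which $\chi$ also vanishes.

Lemma 1(a) further gives $d_g(\psi(rx),\psi(rx'))/r\to|x-x'|$. Unless $|x-x'|=1$, the condition $d_g(\psi(rx),\psi(rx'))\le r$ thus agrees for large $n$ with the condition $|x-x'|\le1$. Hence, for almost every $\boldsymbol{x}\in A^j$, we have $\chi_r=\chi(\boldsymbol{x})$ eventually, and the rescaled indicator of $U_r$ tends almost everywhere on $A$ to that of $U(\boldsymbol{x})$. If also $\chi(\boldsymbol{x})=1$, then (10) gives $n\nu(U_r)\to\lambda V(\boldsymbol{x})$. Therefore

$$\chi_r\,\big(1-\nu(U_r)\big)^{n-1-j}\to\chi(\boldsymbol{x})\,e^{-\lambda V(\boldsymbol{x})}\qquad\text{for almost every }\boldsymbol{x}\in A^j.$$

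The left side lies in $[0,1]$. In (9) it is integrated against the density

$$n^{-j}\binom{n-1}{j}\prod_{i=1}^j tF(rx_i),$$

which tends to $\lambda^j/j!$ in $L^1(A^j)$ by (10). Consequently $P_{n,j}(y)\to p_j(\lambda)$.

Since $\sum_jP_{n,j}(y)=1$, the terms with $j\ge J$ contribute at most $w(J+1)$ to the sum in (8). This bound is uniform in $n$ and tends to $0$ as $J\to\infty$. The sum therefore tends to $h(tf(y))$. It is at most $k$, so bounded convergence in (8) proves the lemma. ■

#### 3) Proof of Theorem 1

An edge of length $\ell$ satisfies

$$\frac{\ell^\gamma}{n^\alpha}=\frac1n\cdot\frac{\gamma}{m}\int_0^{n\ell^m}t^{-\alpha}\,\mathrm{d}t.$$

Summing over the edges gives

$$\frac{L_\gamma(\mathcal{Y}_n)}{n^\alpha}=\frac{\gamma}{m}\int_0^\infty t^{-\alpha}\,Q_n(t)\,\mathrm{d}t,\qquad Q_n(t)=\frac{N_{(t/n)^{1/m}}}{n}. \tag{11}$$

There are at most $kn$ edges, so Lemma 2(b) yields the deterministic bound

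$$0\le t^{-\alpha}Q_n(t)\le t^{-\alpha}\min(k,K/t). \tag{12}$$

The right side is integrable on $(0,\infty)$ because $0<\alpha<1$.

Fix $t>0$ and let $r=(t/n)^{1/m}$. By Lemma 2(c), moving one sample point changes $Z_r$ by at most $2K$. Hence, for every $\varepsilon>0$,

$$P\big(|Z_r-E[Z_r]|\ge\varepsilon n\big)\le2e^{-\varepsilon^2n/(2K^2)}.$$

The Borel–Cantelli lemma, with Lemmas 2(a) and 3, gives $Q_n(t)\to H(t)$ a.s.

The function $Q_n$ is jointly measurable in $t$ and the sample, since it is determined by the finitely many events $\{n\,d_g(Y_i,Y_j)^m\le t\}$. By Fubini's theorem, with probability one the convergence $Q_n(t)\to H(t)$ holds for almost every $t$. Dominated convergence in (11) now gives, almost surely,

$$\lim_{n\to\infty}\frac{L_\gamma(\mathcal{Y}_n)}{n^\alpha}=\frac{\gamma}{m}\int_0^\infty t^{-\alpha}\int_{\{f>0\}}h(tf(y))\,f(y)\,\mu_g(\mathrm{d}y)\,\mathrm{d}t=\beta\int_{\mathcal{M}}f^\alpha\,\mathrm{d}\mu_g.$$

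The last step uses Tonelli's theorem and the substitution $\lambda=tf(y)$.

By (11) and (12), $L_\gamma(\mathcal{Y}_n)/n^\alpha$ is bounded by a constant, so its mean converges to the same limit. That limit is finite and $\int f^\alpha\,\mathrm{d}\mu_g>0$, so $\beta<\infty$. Finally, $h(\lambda)\ge p_0(\lambda)>0$, so $\beta>0$. ■
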